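\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\title{\textbf{Memory versus Latency in\\ Decoding near Channel Capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper studies how much memory a decoder needs close to capacity, and what a shortage of memory costs in latency. The lower bounds hold for all codes, of any block length $N$, on every binary memoryless symmetric channel that is neither perfect nor useless, once the gap to capacity $\epsilon$ and the block error probability $p_e$ are small enough. The decoder has $S$ bits of memory and writes each message bit once to a write-only output. There are three main results. First, a decoder that reads the channel outputs once, in order, needs $S=\Omega(\epsilon^{-2}\log(1/p_e))$, even if it releases message bits early and in a data-dependent order. For finite output alphabets this is tight up to a constant. Second, a decoder with $P$ processing elements that may re-read the channel outputs, under a data-independent schedule of reads and writes, has latency $\Omega\big(\frac NP\cdot\frac{\log(1/p_e)}{\epsilon S}\big)$. Third, for finite output alphabets and $p_e\le\epsilon^{1/\epsilon}$, there are codes that can be decoded in $r=\lceil\log\log(1/\epsilon)\rceil$ passes with $S=O(r\,\epsilon^{-1}\log(1/p_e))$. If reads are counted and arithmetic is not, this meets the second bound within a factor $O(r^2)$.
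\end{abstract}

%----------------------------------------------------
\section{Introduction}\label{sec:intro}
%----------------------------------------------------

Polar codes \cite{Ari09} achieve the capacity $I(W)$ of every binary memoryless symmetric (BMS) channel $W$ under successive-cancellation (SC) decoding. Mondelli \emph{et al.} \cite{MHCG} showed that the simplified SC (SSC) decoder has sublinear latency. Hashemi \emph{et al.} \cite{HMF} then took hardware constraints into account. They proved that, with $P$ processing elements (PEs), the latency of SSC decoding is
\begin{equation}\label{eq:ssc}
O\left(N^{1-1/\mu}+\frac NP\log\log\frac NP\right),
\end{equation}
where $N$ is the block length and $\mu$ is the scaling exponent. Thus most PEs of a fully-parallel decoder can be removed at little cost.

Removing PEs leaves the memory untouched. For every $P$, the decoder in \eqref{eq:ssc} stores $\Theta(N)$ log-likelihood ratios (LLRs), and this storage takes most of the area of a semi-parallel implementation \cite{Leroux,HCEG}. At gap $\epsilon$ to capacity it amounts to roughly $\epsilon^{-\mu}$ LLRs, and large kernels bring the exponent arbitrarily close to $2$ \cite{GRY}. We ask whether any code, with any decoder, can do substantially better.

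Bounds on the block length do not settle this question. Block error probability $p_e$ requires $N=\Omega(\epsilon^{-2}\log(1/p_e))$ \cite{PPV,AW}, but a decoder need not hold a whole block. It can release each message bit as soon as that bit is reliable, compress what it has received, and drop data that later parity checks will restore. At the transmitter, memory is indeed cheaper than block length: a convolutional encoder needs only $O(\epsilon^{-1})$ bits of state per unit of error exponent \cite{Viterbi}.

The earlier converses that we know address other quantities or other regimes. Bounds on decoding delay \cite{Sahai} concern a fixed deadline for each bit. The buffer-overflow bound of \cite{JB} is specific to sequential decoding. For general serial decoding circuits, the area bound of \cite{BK} is logarithmic in $N$. The works \cite{SG,Grover} bound neighborhood sizes and data movement when all channel outputs are present at once. Time--space trade-offs for encoders \cite{BM} and limits on one-pass decoding \cite{GGS} are known against adversarial errors, where the gap to Shannon capacity plays no role.

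The main result of this paper is that every decoder that reads the channel outputs once, and writes each message bit once, needs
\begin{equation}\label{eq:main}
S=\Omega\left(\frac{\log(1/p_e)}{\epsilon^2}\right)
\end{equation}
bits of memory when $\epsilon$ and $p_e$ are small. The code may be nonlinear and arbitrarily long, and computation is unrestricted. On a channel with finitely many outputs, storing one block of a random code attains \eqref{eq:main}. Hence sliding windows, early release, and compression of soft information can save at most a constant factor over the best block code.

The situation changes if the channel outputs can be read again, as when they reside on a storage medium. For decoders with a data-independent schedule, a class that contains SC and SSC decoding, we prove that the latency satisfies
\begin{equation}\label{eq:main2}
\mathcal L=\Omega\left(\frac NP\cdot\frac{\log(1/p_e)}{\epsilon S}\right).
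\end{equation}
So a latency close to $N/P$ requires about $\epsilon^{-1}\log(1/p_e)$ bits of memory. For finite output alphabets and $p_e\le\epsilon^{1/\epsilon}$, we show that this much memory is also enough for a near-linear number of reads, up to factors of $\log\log(1/\epsilon)$. In that regime, a few extra passes save a factor of nearly $1/\epsilon$ in memory.

Section~\ref{sec:prel} defines the decoder model. Section~\ref{sec:lower} states and proves the lower bounds, Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:sum} lists what remains open. The lemmas are proved in the Appendix.

%----------------------------------------------------
\section{Decoding Preliminaries}\label{sec:prel}
%----------------------------------------------------

\subsection{Channels and Codes}

Throughout, $W:\{0,1\}\to\mathcal Y$ is a BMS channel with capacity $C=I(W)\in(0,1)$. Sums over $\mathcal Y$ stand for integrals when the output is continuous. Logarithms are in base $2$, and
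\[
\lambda=\log(1/p_e).
\]
A code is any map from messages $M\in\{0,1\}^K$ to channel inputs $X\in\{0,1\}^N$. The received word is $Y=(Y_1,\ldots,Y_N)$, and $Y_{\sim i}$ is $Y$ without its $i$-th entry. A code and a decoder form an \emph{$(\epsilon,p_e)$-scheme} if $K/N\ge C-\epsilon$ and the block error probability, averaged over all messages, is at most $p_e$.

\subsection{Decoders with Limited Memory}

\begin{definition}[Decoder with memory $S$]\label{def:dec}
The decoder runs for $T$ steps. It has a state $\sigma_t\in\{0,1\}^S$, where $S\ge1$ and $\sigma_0$ is fixed. It reads channel outputs in a fixed order $i_1,\ldots,i_T$ that contains every index at least once. At step $t$, an arbitrary measurable function, which may depend on $t$, maps $(\sigma_{t-1},Y_{i_t})$ to the state $\sigma_t$ and to a possibly empty list of message positions with their decoded values. These bits are \emph{released} and cannot be read back. For every received word, each of the $K$ positions is released exactly once.
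\end{definition}

The clock, the description of the code, and the computation within a step are not charged to $S$. Randomization does not help, since the best value of the coins can be fixed.

A decoder is \emph{single-pass} if $T=N$ and $i_t=t$, and \emph{$r$-pass} if it reads $Y_1,\ldots,Y_N$ in this order $r$ times. When $T>N$, the channel outputs sit in read-only storage that is not counted in $S$. A decoder has a \emph{fixed schedule} if the positions released at step $t$ depend only on $t$. The SSC decoder has a fixed schedule, and it is single-pass when its channel LLRs are counted in $S$.

Each PE reads at most one channel output per clock cycle, and its registers are part of the state. With $P$ PEs, the latency therefore satisfies
\begin{equation}\label{eq:lat}
\mathcal L\ge T/P .
\end{equation}

\subsection{Thinning and Refilling}

To \emph{thin} a set of channel outputs at rate $\eta$ is to erase each of them independently with probability $\eta$. The thinned version of $Y$ is denoted by $Y^\eta$. Let
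\[
\theta=\sum_y\min\{W(y|0),W(y|1)\},\qquad V(y)=\frac1\theta\min\{W(y|0),W(y|1)\}.
\]
Here $\theta>0$ because $C<1$. To \emph{refill} a thinned word is to replace each erasure by an independent sample from $V$. Thinning and refilling turn $W$ into the channel $W_\eta=(1-\eta)W+\eta V$, whose capacity is at most $(1-\eta)C$.

%----------------------------------------------------
\section{Lower Bounds on Memory and Latency}\label{sec:lower}
%----------------------------------------------------

\begin{theorem}[Memory of single-pass decoders]\label{thm:one}
Let $W$ be a BMS channel with $0<I(W)<1$. There are $c,\epsilon_0,p_0>0$, depending only on $W$, such that the following holds for $\epsilon\le\epsilon_0$ and $p_e\le p_0$. In every $(\epsilon,p_e)$-scheme whose decoder is single-pass in the sense of Definition~\ref{def:dec},
\[
S\ge c\,\frac{\log(1/p_e)}{\epsilon^2}.
\]
\end{theorem}

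\begin{theorem}[Latency with limited memory]\label{thm:two}
Let $W$ be a BMS channel with $0<I(W)<1$. There are $c,\epsilon_0,p_0>0$, depending only on $W$, such that the following holds for $\epsilon\le\epsilon_0$, $p_e\le p_0$, and every $(\epsilon,p_e)$-scheme whose decoder has memory $S$ and a fixed schedule.
\begin{enumerate}
\item[(a)] The number of reads satisfies $TS\ge cN\log(1/p_e)/\epsilon$. Hence, with $P$ PEs,
\[
\mathcal L\ge c\,\frac NP\cdot\frac{\log(1/p_e)}{\epsilon S}.
\]
\item[(b)] If the decoder is $r$-pass and $p_e\le\epsilon$, then also $rS\ge c\,\epsilon^{-4/3}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:one} is matched by the case $r=1$ of Theorem~\ref{thm:three} below, up to a constant for finite $\mathcal Y$ and up to a factor $O(\log(1/\epsilon))$ in general. It also shows that SC decoding is nearly optimal in memory. For fixed $p_e$ and any $\alpha>0$, the SC decoder of the large-kernel polar codes in \cite{GRY} stores $O(\epsilon^{-2-\alpha})$ LLRs, and no single-pass decoder of any code can bring the exponent below $2$.

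Some restriction on the schedule is to be expected in Theorem~\ref{thm:two}. With data-dependent reads, a constant fraction of adversarial errors can be corrected in nearly linear time and small space \cite{CM,FRW}.

The proof of Theorem~\ref{thm:one} cuts the received word into windows of length about $\lambda/\epsilon^2$ and thins one window at a rate proportional to $\epsilon$. The decoder still succeeds with high probability. On the other hand, a code near capacity gives almost no help in removing noise from the thinned window. A decoder with small memory must therefore postpone a constant fraction of the bits it would normally release there. Later channel outputs are nearly independent of the window, so the postponed bits have to be carried in the memory.

Four lemmas are used. The first is a local change of measure, as in \cite{SG}.

\begin{lemma}[Thinning few outputs]\label{lem:change}
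Let an event, determined by the message and the received word, have probability $q$ under some distribution of the message. If at most $m$ outputs at fixed positions are thinned at rate $\eta$ and refilled, then its probability is at most $\sqrt q\,e^{m\eta^2/(2\theta)}$. In particular, if $q\le2p_e$ and $m\eta^2\le\theta\lambda/3$, then its probability is at most
\[
\delta=2p_e^{1/4}.
\]
\end{lemma}

Given an $(\epsilon,p_e)$-scheme, let $\cM$ be the set of messages whose conditional error probability is at most $2p_e$. By Markov's inequality, $|\cM|\ge2^{K-1}$. \emph{For the rest of this section, $M$ is uniform on $\cM$.} The second lemma collects known types of estimates for good codes \cite{AW,PV} in the form that we need.

\begin{lemma}[Length and mutual information]\label{lem:good}
There is $c_1=c_1(W)>0$ such that, for small enough $\epsilon$ and $p_e$, every $(\epsilon,p_e)$-scheme satisfies
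\[
N\ge\frac{c_1\lambda}{\epsilon^2}\ge\frac{36}{\epsilon^2}
\qquad\text{and}\qquad
NC-I(M;Y)\le2\epsilon N .
\]
\end{lemma}

The third lemma is the main tool. It says that a summary of thinned outputs cannot keep almost all their information about the message while discarding almost all the noise. In Lemmas~\ref{lem:cliff} and~\ref{lem:list}, $X\in\{0,1\}^w$ is any function of a finitely valued $M$, and $Y$ is the output of $w$ uses of $W$ with input $X$. The side information $F$ is conditionally independent of $Y$ given $M$. We assume $0<\eta\le1/2$ and put
\[
\Delta=wC-I(M;Y\mid F).
\]

\begin{lemma}[Noise cannot be removed early]\label{lem:cliff}
There are $\kappa,c_2>0$, depending only on $W$, such that every finitely valued $O$ that is computed from $(Y^\eta,F)$ and independent coins satisfies
\begin{equation}\label{eq:cliff}
I(M;O\mid F)\le w(C-\kappa)+H(O\mid M,F)+\frac{c_2\Delta}{\eta}.
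\end{equation}
\end{lemma}

Its proof starts from the known fact that good codes give almost no extrinsic information on a slightly worse channel \cite{PSS}. Related area-theorem converses appear in \cite{RP}. We combine this fact with a second sample from the posterior, a device familiar from spin glasses. The conclusion resembles the theorem of G\'acs and K\"orner \cite{GK} that common information falls short of mutual information, but it applies to coded inputs. The fourth lemma is a consequence for list decoding.

\begin{lemma}[Short lists]\label{lem:list}
Let $U=(U_1,\ldots,U_n)$ be a function of $M$, where $U_j$ has $k_j$ bits, and let $a,b\ge1$ be integers. Suppose that, from $(Y^\eta,F)$ and independent coins, one can compute for each $j$ a list of at most $2^b$ strings that misses $U_j$ with probability at most $\alpha_j$. Then, with $c_3=c_2+3$,
\[
H(U\mid F)\le w(C-\kappa)+2\sum_{j=1}^nk_j(\alpha_j+2^{-a})+\frac{c_3}{\eta}\big(\Delta+n(a+b)\big).
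\]
\end{lemma}

For Theorem~\ref{thm:one} and Theorem~\ref{thm:two}(a), set
\begin{equation}\label{eq:par}
\eta=\frac{16c_3}{\kappa}\,\epsilon,\qquad m=\left\lfloor\frac{c_0\lambda}{\epsilon^2}\right\rfloor,
\end{equation}
where $c_0=c_0(W)\le c_1$ is so small that $m\eta^2\le\theta\lambda/3$. By Lemma~\ref{lem:good}, $m\le N$. By decreasing $\epsilon_0$ and $p_0$, we may assume that $\eta\le1/2$, that $m$ exceeds any given constant, and that $\delta$ is below any given positive constant.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Assume $S\le m$, since otherwise there is nothing to prove. Divide the positions into $n=\lceil N/m\rceil\le2N/m$ consecutive windows of lengths $m_j\le m$. Write $Y_{[j]}$, $Y_{<j}$, and $Y_{>j}$ for the outputs in, before, and after window $j$.

Fix $j$ and compare two runs of the decoder. The \emph{nominal run} reads $Y$. The \emph{perturbed run} reads the same word, except that $Y_{[j]}$ is thinned at rate $\eta$ and refilled. Both runs enter the window in the same state $\sigma$. Let $\sigma^+$ and $\sigma'$ be the states in which they leave it, and let $\cK$ and $\cK'$ be the sets of positions that they release inside it. Let $\cG$ and $\cG'$ be the events that they decode the whole message correctly. Then $\Prb(\cG)\ge1-2p_e$, and Lemma~\ref{lem:change} gives $\Prb(\cG')\ge1-\delta$.

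We start with three observations. First, the state at a given time determines the set of positions released so far. Indeed, if two prefixes lead to the same state, append the same suffix to both. The same positions are released afterwards, so the same positions were released before. Hence $\cK$ is a function of $(\sigma,\sigma^+)$, and $\cK'$ is a function of $(\sigma,\sigma')$.

Second, let $\mathcal B$ be any random set of message positions. Since $H(M)\ge K-1$ and $H(M\mid\mathcal B,M_{\mathcal B})\le K-\E|\mathcal B|$,
\begin{equation}\label{eq:count}
H(\mathcal B,M_{\mathcal B})\ge I(M;\mathcal B,M_{\mathcal B})\ge\E|\mathcal B|-1 .
\end{equation}

Third, a fixed assignment of $s$ message bits agrees with $M$ with probability at most $2^{1-s}$. Summing over the at most $2^S$ reachable values of $\sigma$ and the at most $2^m$ channel inputs of the window gives
\begin{equation}\label{eq:mom}
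\E\big[2^{|\cK|}\ind_{\cG}\big]\le2^{m+S+1}.
\end{equation}
By Jensen's inequality, every event $\mathcal A\subseteq\cG$ then satisfies
\begin{equation}\label{eq:rare}
\E\big[|\cK|\ind_{\mathcal A}\big]\le\Prb(\mathcal A)\Big(m+S+1+\log\frac1{\Prb(\mathcal A)}\Big)\le3m\,\Prb(\mathcal A)+1 .
\end{equation}
The same argument gives \eqref{eq:mom} and \eqref{eq:rare} for $\cK'$ and $\cG'$.

The bits released by the nominal run in the window are now split into three parts:
\begin{equation}\label{eq:split}
\E\big[|\cK|\ind_{\cG}\big]\le\E\big[|\cK|\ind_{\cG\setminus\cG'}\big]+\E\big[|\cK\setminus\cK'|\ind_{\cG\cap\cG'}\big]+\E\big[|\cK'|\ind_{\cG'}\big].
\end{equation}

\medskip\noindent\textbf{Part (i): the perturbed run fails.} By \eqref{eq:rare},
\begin{equation}\label{eq:p1}
\E\big[|\cK|\ind_{\cG\setminus\cG'}\big]\le3\delta m+1 .
\end{equation}

\medskip\noindent\textbf{Part (ii): bits that the perturbed run postpones.}
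Let $\mathcal D=\cK\setminus\cK'$ on $\cG\cap\cG'$, and let $\mathcal D$ be empty otherwise. Put $U=(\mathcal D,M_{\mathcal D})$ and $\Sigma=(\sigma,\sigma^+,\sigma',\ind_{\cG\cap\cG'})$. Then $\Sigma$ determines $\mathcal D$, and $H(\Sigma)\le3S+1$.

The nominal run releases the bits $M_{\mathcal D}$ inside the window, so $U$ is a function of $(\Sigma,Y_{[j]})$. The perturbed run releases them neither before nor inside the window. It must release them afterwards, so $U$ is also a function of $(\Sigma,Y_{>j})$. Therefore
\[
H(U)-H(\Sigma)\le H(U\mid\Sigma)\le I(Y_{[j]};Y_{>j}\mid\Sigma)\le I(Y_{[j]};Y_{>j})+H(\Sigma).
\]
Together with \eqref{eq:count}, this gives
\begin{equation}\label{eq:p2}
\E\big[|\cK\setminus\cK'|\ind_{\cG\cap\cG'}\big]\le I(Y_{[j]};Y_{>j})+6S+3 .
\end{equation}

\medskip\noindent\textbf{Part (iii): bits that the perturbed run releases.}
If $|\cK'|\le3m$, let $O$ consist of $\cK'$ and the values released on it. Otherwise let $O$ be empty. Write $|O|$ for the number of bits that $O$ specifies. By \eqref{eq:mom}, the event $\cG'\cap\{|\cK'|>3m\}$ has probability at most $2^{1-m}$. So, for $m\ge5$, \eqref{eq:rare} and \eqref{eq:count} give
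\[
\E\big[|\cK'|\ind_{\cG'}\big]\le\E\big[|O|\ind_{\cG'}\big]+2\le I(M;O,\ind_{\cG'})+3\le I(M;O\mid\sigma)+S+4 .
\]
Given $(M,\sigma)$, the variable $O$ is described by $\sigma'$, by $\ind_{\cG'}$, and, when $\cG'$ fails, by at most $3m$ further bits. Thus $H(O\mid M,\sigma)\le S+1+3\delta m$.

Moreover, $O$ is computed from $\sigma$, the thinned window, and the refilling coins, so Lemma~\ref{lem:cliff} applies with $F=\sigma$. As $\sigma$ is a function of $Y_{<j}$,
\[
I(M;Y_{[j]}\mid\sigma)=I(M;Y_{[j]})-I(\sigma;Y_{[j]})\ge I(M;Y_{[j]}\mid Y_{<j}).
\]
With $\Delta_j=m_jC-I(M;Y_{[j]}\mid Y_{<j})$, we obtain
\begin{equation}\label{eq:p3}
\E\big[|\cK'|\ind_{\cG'}\big]\le m_j(C-\kappa)+\frac{c_2\Delta_j}{\eta}+2S+5+3\delta m .
\end{equation}

\medskip\noindent\textbf{Summing over the windows.}
Apply the chain rule for $I(M;Y)$ once forward and once backward. By Lemma~\ref{lem:good},
\[
\sum_j\Delta_j=NC-I(M;Y)\le2\epsilon N,\qquad
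\sum_jI(Y_{[j]};Y_{>j})=\sum_jI(M;Y_{[j]})-I(M;Y)\le2\epsilon N .
\]
The left sides of \eqref{eq:split} add up to $K\,\Prb(\cG)\ge N(C-\epsilon-2p_e)$. Insert \eqref{eq:p1}, \eqref{eq:p2}, and \eqref{eq:p3}, and divide by $N$. Since $n\le2N/m$ and $2c_2\epsilon/\eta\le\kappa/8$,
\[
\kappa\le\frac\kappa8+3\epsilon+2p_e+12\delta+\frac{16S+18}{m}.
\]
For small $\epsilon_0$ and $p_0$, we have $3\epsilon+2p_e+12\delta+18/m\le3\kappa/8$. Hence $S\ge\kappa m/32$, and the theorem follows from \eqref{eq:par}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\textbf{Part (a).} As is usual for time--space trade-offs \cite{BC}, cut the computation into segments. Take $n=\lceil T/m\rceil\le2T/m$ segments of at most $m$ steps each. Segment $j$ reads a fixed set of at most $m$ outputs and releases its estimate of a fixed substring $U_j$ of $M$. These substrings partition $M$.

Running segment $j$ from every possible starting state produces a list of at most $2^S$ candidates. The list contains $U_j$ whenever the decoder succeeds, and it depends only on the outputs that the segment reads. Now thin the \emph{whole} received word at rate $\eta$ and refill it. Each list sees at most $m$ outputs, so by Lemma~\ref{lem:change} it misses $U_j$ with probability at most $\delta$.

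Choose a constant $a$ with $2^{-a}\le\kappa/16$, and apply Lemma~\ref{lem:list} with $w=N$, $b=S$, and constant $F$. Since $\Delta\le2\epsilon N$,
\[
K-1\le N(C-\kappa)+2\delta N+\frac{\kappa N}8+\frac{\kappa N}8+\frac{c_3}{\eta}\,n(S+a).
\]
We may assume $\epsilon+1/N+2\delta\le\kappa/4$. Then $n(S+a)\ge\kappa\eta N/(2c_3)=8\epsilon N$, and so $TS\ge4\epsilon Nm/(1+a)$. The claim follows from \eqref{eq:par} and \eqref{eq:lat}.

\medskip\noindent\textbf{Part (b).} Let $\gamma>0$ be a small constant depending on $W$, and let $\epsilon_0$ be small in terms of $\gamma$. In place of \eqref{eq:par}, take
\[
m=\lfloor\gamma^2\epsilon^{-4/3}\rfloor,\qquad\eta=\sqrt{\theta/m},\qquad b=\lceil\gamma\sqrt m\rceil,\qquad a=\lceil\log(1/\gamma)\rceil .
\]
Suppose, for a contradiction, that $rS\le\gamma m$. Use $n=\lceil N/m\rceil\le 2N/m$ windows of lengths $m_j\le m$. Let $U_j$ consist of the $k_j$ message bits whose positions are released, in any pass, while window $j$ is read. The $r$ states entering the window and $Y_{[j]}$ determine the released values, so
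\begin{equation}\label{eq:fano}
H(U_j\mid Y_{[j]})\le rS+1+2p_ek_j .
\end{equation}
As $H(U_j)\ge k_j-1$ and $I(U_j;Y_{[j]})\le m$, it follows that $k_j\le2m$.

Put $F_j=(Y_{<j},U_1,\ldots,U_{j-1})$, $\beta_j=H(U_j\mid F_j,Y_{[j]})$, and $\Delta_j=m_jC-I(M;Y_{[j]}\mid F_j)$. Let $\Gamma$ consist of the initial states of the $r$ passes, an error flag, and, in case of error, $M$ itself. Then $U_j$ is a function of $(\Gamma,F_j,Y_{[j]})$, so $\beta_j=I(\Gamma;U_j\mid F_j,Y_{[j]})$. By the chain rule,
\[
\sum_j\beta_j\le H(\Gamma)\le rS+1+2p_eK,\qquad\sum_j\Delta_j=NC-H(M)+\sum_j\beta_j .
\]
Since $p_e\le\epsilon$, both sums are at most $D=4\epsilon N+\gamma m$. Since $N\ge\epsilon^{-2}$,
\[
D\sqrt m/N\le4\epsilon^{1/3}+\gamma^4\le2\gamma^4 .
\]

List the at most $2^b$ values of $U_j$ whose posterior probability given $(F_j,Y_{[j]})$ is at least $2^{-b}$. By Markov's inequality, the list misses $U_j$ with probability at most $\beta_j/b$. If the same rule is applied after thinning and refilling window $j$, then by Lemma~\ref{lem:change} the miss probability is at most $\alpha_j=2\sqrt{\beta_j/b}$. By concavity, the average of the $\alpha_j$ is at most $2\sqrt{D/(nb)}\le3\gamma$.

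Apply Lemma~\ref{lem:list} to each window, with a single list and $F=F_j$, and add the results:
\[
\sum_jH(U_j\mid F_j)\le N(C-\kappa)+12\gamma mn+2\gamma K+\frac{c_3}{\eta}\big(D+n(a+b)\big)\le N\big(C-\kappa+O(\gamma)\big).
\]
On the other hand, $I(U_j;F_j)\le I(Y_{[j]};F_j)+H(U_j\mid Y_{[j]})$ and $I(Y_{[j]};F_j)\le\Delta_j$. With \eqref{eq:fano}, this gives
\[
\sum_jH(U_j\mid F_j)\ge K-n(rS+2)-2p_eK-D\ge N\big(C-O(\gamma)\big).
\]
The implied constants depend only on $W$. For small $\gamma$ the last two displays contradict each other, so $rS>\gamma m$.
\end{proof}

%----------------------------------------------------
\section{Successive Decoding with Small Memory}\label{sec:upper}
%----------------------------------------------------

\begin{theorem}[Memory with $r$ passes]\label{thm:three}
Let $W$ be a BMS channel with $0<I(W)<1$. There are $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, $p_e\le1/2$, and every integer $1\le r\le1/\epsilon$, there is an $(\epsilon,p_e)$-scheme with an $r$-pass, fixed-schedule decoder whose memory is
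\begin{equation}\label{eq:upper}
S\le c\,(r+\ell)\left(\frac{\log(1/p_e)}{\epsilon^{1+1/(2^r-1)}}+\frac{\log(1/\epsilon)}{\epsilon^2}\right),
\end{equation}
where $\ell=\min\{\log|\mathcal Y|,\log(1/\epsilon)\}$. For $r=1$, the term $\log(1/\epsilon)/\epsilon^2$ can be omitted.
\end{theorem}

The exponent of $1/\epsilon$ in the first term is $2,\frac43,\frac87,\ldots$ for $r=1,2,3,\ldots$. If $\mathcal Y$ is finite, $p_e\le\epsilon^{1/\epsilon}$, and $r=\lceil\log\log(1/\epsilon)\rceil$, then $T=rN$ and $S=O(r\lambda/\epsilon)$. This meets the bound on $TS$ in Theorem~\ref{thm:two}(a) within a factor $O(r^2)$. Some condition on $p_e$ is necessary for decoders that work in passes: at $p_e=\epsilon$, Theorem~\ref{thm:two}(b) rules out such a small product $rS$. Note that Theorem~\ref{thm:three} bounds reads and memory only. Its inner decoders use exhaustive search.

The code is a generalized tensor-product code \cite{IF}, decoded level by level. Each pass stores one outer syndrome. A later level repairs fewer blocks but spends more bits on each, and the levels are spaced so that all syndromes obey the same length bound.

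\begin{proof}[Proof of Theorem~\ref{thm:three}]
First quantize the channel, as in \cite{TV}. Merge outputs that have the same LLR sign and whose posterior entropies lie in the same interval of a grid with spacing $\epsilon/4$. This yields a BMS channel whose outputs take $O(\ell)$ bits, and it loses at most $\epsilon/4$ in capacity. In this proof, $W$ and $C$ refer to the quantized channel.

For a uniform input bit $X$ with output $Y$, the variable $\jmath=-\log\Prb(X\mid Y)$ is nonnegative, has mean $1-C$, and satisfies $\E\,2^{\jmath}\le2$. By Bernstein's inequality \cite{BLM}, there is an absolute constant $c_4\in(0,1/2]$ such that independent copies of $\jmath$ satisfy
\begin{equation}\label{eq:bern}
\Prb\big(\jmath_1+\cdots+\jmath_m>m(1-C+\rho/2)\big)\le2^{-c_4\rho^2m},\qquad0<\rho\le1 .
\end{equation}

\medskip\noindent\textbf{Parameters.} Let $A$ be a large absolute constant, and set
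\[
\rho_0=\frac\epsilon4,\qquad m=\Big\lceil A\Big(\lambda\rho_0^{-1-1/(2^r-1)}+\rho_0^{-2}\log\tfrac1\epsilon\Big)\Big\rceil,\qquad\rho_j=\frac m\lambda\,\rho_{j-1}^2,\qquad B=\Big\lceil\frac{32r}{c_4\epsilon}\Big\rceil .
\]
Then $\rho_j\ge2\rho_{j-1}$ for all $j\ge1$, and
\begin{equation}\label{eq:last}
\rho_r=(m/\lambda)^{2^r-1}\rho_0^{2^r}\ge A\ge2/c_4 .
\end{equation}
Let $k_j=\lceil m(1-C+\rho_j)\rceil$ if $\rho_j<C/2$, and $k_j=m$ otherwise. Let $q$ be the smaller of $r-1$ and the first $j$ with $\rho_j\ge C/2$. For $1\le j\le q$, put $d_j=k_j-k_{j-1}$ and $t_j=\lfloor2/(c_4\rho_j)\rfloor$. Then $\rho_0m-1\le d_j\le2\rho_jm$, and hence
\begin{equation}\label{eq:synd}
2t_jd_j\le8m/c_4,\qquad2t_j<B\le2^{d_j}.
\end{equation}

\medskip\noindent\textbf{Inner decoders.} Let $G$ be an invertible $m\times m$ binary matrix. The \emph{level-$j$ decoder} is given the channel outputs $y$ for a block $x\in\{0,1\}^m$, together with the first $k_j$ bits of $Gx$. If $\rho_j\ge C/2$, it inverts $G$ and never fails. Otherwise it searches for all $x'$ that agree with these bits and satisfy $-\log\Prb(x'\mid y)\le m(1-C+\rho_j/2)$, where the posterior is for uniform inputs. It returns the result if there is exactly one, and the zero vector if not. We say that it \emph{fails} unless $x$ is the only result.

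By channel symmetry, the failure probability $f_j$ does not depend on $x$. At most $2^{m(1-C+\rho_j/2)}$ vectors pass the posterior test. For a uniformly random invertible $G$, each $x'\ne x$ agrees with the given bits with probability at most $2^{-k_j}$. With \eqref{eq:bern}, the average of $f_j$ over $G$ is at most $2\cdot2^{-c_4\rho_j^2m}$. So a single $G$ satisfies $f_j\le2r\,2^{-c_4\rho_j^2m}$ for all $j\le q$. Since $\rho_0^2m\ge A\log(1/\epsilon)$ and $r\le1/\epsilon$, for large $A$ this implies
\begin{equation}\label{eq:inner}
Bf_j\le\frac1r\,2^{-c_4\rho_j^2m/2}=\frac1r\,2^{-c_4\lambda\rho_{j+1}/2},\qquad0\le j\le q .
\end{equation}

\medskip\noindent\textbf{Code.} A codeword consists of $B$ blocks $x$ of length $m$. In each block, the first $k_0$ bits of $Gx$ are frozen to zero. Bits $k_{j-1}+1,\ldots,k_j$ form the block's \emph{$j$-th symbol}, an element of $\mathbb F_{2^{d_j}}$. Across the blocks, the $j$-th symbols form a word of a systematic Reed--Solomon code with $2t_j$ parity symbols, which exists by \eqref{eq:synd}. The message consists of the information symbols and the last $m-k_q$ bits of each $Gx$. By \eqref{eq:synd}, the rate is at least
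\[
C-\rho_0-\frac1m-\frac{8r}{c_4B}\ge C-\frac{3\epsilon}4 .
\]

\medskip\noindent\textbf{Decoder.} The decoder holds the quantized outputs of one block at a time. In pass $j\le q$, it runs levels $0,\ldots,j-1$ on each block, obtains an estimate of the $j$-th symbol, and adds its contribution to the $j$-th Reed--Solomon syndrome. It keeps this syndrome. If at most $t_j$ estimates are wrong, the syndrome determines all their errors. So in later passes the decoder can recompute the same estimate, correct it, and give the true $j$-th symbol to level $j$. In pass $q+1\le r$, it runs all levels and releases the message bits of each block at the end of that block. The schedule is fixed, and by \eqref{eq:synd} the memory is $O((\ell+r)m)$, which is \eqref{eq:upper}.

\medskip\noindent\textbf{Error probability.} Define failures with the true first $k_j$ bits supplied to level $j$. Given the message, they are independent across blocks. Decoding is correct unless level $j-1$ fails on more than $t_j$ blocks for some $1\le j\le q$, or level $q$ fails on some block. By \eqref{eq:inner}, each event of the first kind has probability at most $(Bf_{j-1})^{t_j+1}\le2^{-\lambda}/r$. The last event is impossible if $\rho_q\ge C/2$. Otherwise $q=r-1$, and its probability is at most $2^{-\lambda}/r$ by \eqref{eq:last} and \eqref{eq:inner}. The total is at most $2^{-\lambda}=p_e$.

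For $r=1$ there is no outer code. One can then take $B=1$ and $m=\lceil A\lambda\rho_0^{-2}\rceil$, which gives $f_0\le2^{1-c_4A\lambda}\le p_e$.
\end{proof}

%----------------------------------------------------
\section{Summary}\label{sec:sum}
%----------------------------------------------------

On a nontrivial BMS channel with finitely many outputs, and for small $\epsilon$ and $p_e$, the least memory of a single-pass decoder over all codes is $\Theta(\epsilon^{-2}\log(1/p_e))$. With re-reading under a fixed schedule, memory times reads per symbol is $\Omega(\epsilon^{-1}\log(1/p_e))$, which gives a latency bound for every number of PEs. This product bound is tight within $O((\log\log(1/\epsilon))^2)$ when $p_e\le\epsilon^{1/\epsilon}$.

Several questions are not resolved here. We do not know whether the exponents in Theorem~\ref{thm:three} are optimal for fixed $r\ge2$. At $p_e=\epsilon$ with a constant number $r\ge2$ of passes, we only place the exponent of $1/\epsilon$ between $4/3$ and $2$. Finally, we have not shown that \eqref{eq:upper} can be approached with near-linear arithmetic. Polar inner codes under SSC decoding are a natural candidate.

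\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Since $V(y)\le W(y|x)/\theta$ for both inputs $x$,
\[
\sum_y\frac{W_\eta(y|x)^2}{W(y|x)}=1+\eta^2\Big(\sum_y\frac{V(y)^2}{W(y|x)}-1\Big)\le1+\frac{\eta^2}{\theta}.
\]
So the likelihood ratio of the new law with respect to the old one has second moment at most $e^{m\eta^2/\theta}$. The Cauchy--Schwarz inequality gives the first claim. The second follows from $e^{\lambda/6}\le2^{\lambda/4}=p_e^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We first show that, on any binary-input memoryless channel on which every message of $\cM$ has error probability at most $1/4$,
\begin{equation}\label{eq:aug}
I(M;Y)\ge K-6\sqrt N .
\end{equation}
Let $\imath=\log\big(|\cM|\,\Prb(M\mid Y)\big)$, and define $\imath_i$ in the same way with $Y_{\sim i}$ in place of $Y$. Then
\[
\imath-\imath_i=\log\Prb(X_i\mid Y)-\log\Prb(X_i\mid Y_{\sim i}).
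\]
Both logarithms are nonpositive, and each has second moment at most $2\max_{0<z\le1}z\log^2z<5/2$. The outputs are independent given $M$, so the Efron--Stein inequality \cite{BLM} gives $\E\operatorname{Var}(\imath\mid M)\le\sum_i\E(\imath-\imath_i)^2\le5N$.

Let $D_u$ be the decoding region of the message $u$, and let $z_u=\Prb(Y\in D_u)$. Given $M=u$, the event that $Y\in D_u$ and $2^{\imath}\le1/(4z_u)$ has probability at most $1/4$. Hence $\imath>\log(1/z_u)-2$ with conditional probability at least $1/2$. A mean is within one standard deviation of any median, so
\[
\E[\imath\mid M=u]\ge\log(1/z_u)-2-\sqrt{\operatorname{Var}(\imath\mid M=u)} .
\]
Average over $u\in\cM$, using $\sum_uz_u\le1$ and Jensen's inequality. This gives $I(M;Y)\ge K-3-\sqrt{5N}$, and \eqref{eq:aug} follows.

Now let $\eta=\sqrt{\theta\lambda/(3N)}$, and take $p_e$ so small that $\delta\le1/4$. If $\eta\ge1$, then by Lemma~\ref{lem:change} the original scheme would have error probability at most $1/4$ on the useless channel $W_1$. This is impossible because $K\ge1$. So $\eta<1$, and Lemma~\ref{lem:change}, applied to each message of $\cM$, shows that \eqref{eq:aug} holds on $W_\eta$. Therefore $N(C-\epsilon)-6\sqrt N\le N(1-\eta)C$, that is,
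\[
\epsilon\sqrt N\ge C\sqrt{\theta\lambda/3}-6\ge\frac C2\sqrt{\theta\lambda/3}\ge6
\]
for small $p_e$. This is the first claim, with $c_1=C^2\theta/12$. Finally, \eqref{eq:aug} on $W$ gives $NC-I(M;Y)\le\epsilon N+6\sqrt N\le2\epsilon N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cliff}]
\emph{Extrinsic information is small.} Let $\phi(z)=w(1-z)C-I(M;Y^z\mid F)$ for $z\in[0,1]$. Then $\phi\ge0$ and $\phi(0)=\Delta$. Differentiating in each erasure probability gives
\[
-\phi'(z)=\sum_{i=1}^we_i(z),\qquad e_i(z)=C-I(M;Y_i\mid Y^z_{\sim i},F).
\]
Each $e_i$ is nonincreasing, since $I(M;Y_i\mid Y^z_{\sim i},F)=I(M;Y_i)-I(Y_i;Y^z_{\sim i},F)$. Hence $\sum_ie_i(\eta)\le\Delta/\eta$.

Let $q_i=\Prb(X_i=1\mid Y^\eta_{\sim i},F)$, and let $I_W(q)$ be the mutual information of $W$ with a Bernoulli$(q)$ input. Then $e_i(\eta)=\E[C-I_W(q_i)]$. The function $I_W$ is symmetric about $1/2$ and strictly concave, so $g=C-I_W(1/3)>0$. With $s_i=\Prb(1/3\le q_i\le2/3)$, we get
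\begin{equation}\label{eq:ext}
\sum_{i=1}^w(1-s_i)\le\frac{\Delta}{g\eta}.
\end{equation}

\emph{A second sample, bounded from above.} Draw $M'$ from the posterior of $M$ given $(Y^\eta,F)$, conditionally independently of $(M,O)$, and let $X'$ be its channel input. As $O$ is conditionally independent of $M$ given $(Y^\eta,F)$, the tuples $(M',Y^\eta,F,O)$ and $(M,Y^\eta,F,O)$ have the same law. Therefore
\begin{align}
I(M';Y^\eta\mid M,F)&\le H(O\mid M,F)+I(M';Y^\eta,M\mid O,F)\notag\\
&=H(O\mid M,F)+I(M';Y^\eta\mid O,F)\notag\\
&=H(O\mid M,F)+I(M;Y^\eta\mid F)-I(M;O\mid F)\notag\\
&\le H(O\mid M,F)+wC-I(M;O\mid F).\label{eq:rep}
\end{align}

\emph{The second sample reveals noise.} Let $\xi_i=\ind\{X_i'\ne X_i\}$. Let $\pi_i=1/2$ if the $i$-th output is erased by thinning, and otherwise let
\[
\pi_i=\frac{W(Y_i|1-X_i)}{W(Y_i|0)+W(Y_i|1)}.
\]
By channel symmetry, $\pi_i$ is independent of $(M,F,Y^\eta_{\sim i})$. Let $v$ be its variance without thinning. Then $v>0$: by symmetry a constant value could only be $0$ or $1/2$, which would mean $C=1$ or $C=0$. With thinning, $\operatorname{Var}(\pi_i)\ge(1-\eta)v\ge v/2$.

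Let $\bar q_i$ be $q_i$ if $X_i=0$, and $1-q_i$ if $X_i=1$. It is independent of $\pi_i$, and both are almost surely less than $1$. By Bayes' rule,
\[
\Prb(\xi_i=1\mid M,F,Y^\eta)=\frac{\bar q_i\pi_i}{\bar q_i\pi_i+(1-\bar q_i)(1-\pi_i)} .
\]
The right side is nondecreasing in $\pi_i$, and its slope is at least $1/2$ when $1/3\le\bar q_i\le2/3$. Conditioning on $\bar q_i$ gives $\operatorname{Cov}(\xi_i,\pi_i)\ge s_i\operatorname{Var}(\pi_i)/2\ge s_iv/4$. Set $\kappa=v^2/8$. Since $\xi_i\pi_i\in[0,1]$, Pinsker's inequality yields
\[
I(\xi_i;\pi_i)\ge2\operatorname{Cov}(\xi_i,\pi_i)^2\ge\kappa s_i^2\ge\kappa\big(1-2(1-s_i)\big).
\]
The $\pi_i$ are independent of each other and of $(M,F)$. Together with \eqref{eq:ext}, this gives
\[
I(M';Y^\eta\mid M,F)\ge\sum_{i=1}^wI(\xi_i;\pi_i\mid M,F)\ge\sum_{i=1}^wI(\xi_i;\pi_i)\ge\kappa w-\frac{2\kappa\Delta}{g\eta}.
\]
Comparing with \eqref{eq:rep} proves \eqref{eq:cliff} with $c_2=2\kappa/g$.
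\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
For each $j$, choose independently a uniformly random function $h_j:\{0,1\}^{k_j}\to\{0,1\}^{a+b}$. Let $F'$ consist of $F$, these functions, and the values $h_j(U_j)$. Then $F'$ is conditionally independent of $Y$ given $M$. Replacing $F$ by $F'$ lowers $H(U\mid F)$, and raises $\Delta$, by at most $n(a+b)$ each.

Let $O_j$ be the first entry of the $j$-th list whose hash equals $h_j(U_j)$, or the zero string if there is none. Then $\Prb(O_j\ne U_j)\le\alpha_j+2^{-a}$. Put $O=(O_1,\ldots,O_n)$. By Fano's inequality, both $H(O\mid M)$ and $H(U\mid O)$ are at most
\[
\psi=n+\sum_jk_j(\alpha_j+2^{-a}).
\]
Lemma~\ref{lem:cliff} with side information $F'$ now gives
\[
H(U\mid F)-n(a+b)-\psi\le I(M;O\mid F')\le w(C-\kappa)+\psi+\frac{c_2}{\eta}\big(\Delta+n(a+b)\big).
\]
The claim follows because $2n+n(a+b)\le3n(a+b)/\eta$.
\end{proof}

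\end{document}
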